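# Causal Direction from Two Vanishing Determinants

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. orient a confounded pair in a linear non-Gaussian model by comparing the determinants of two $k\times k$ cumulant matrices. With $m$ latent confounders, the comparison is justified at $k=m+2$. We ask what happens at larger orders, since $m$ is rarely known. Both determinants are then zero, so the population criterion fails. We show that the sample comparison is nevertheless consistent: the ratio of the two sample determinants is of exact order $1/(1+\sqrt n\,|\gamma|)$, where $\gamma$ is the causal coefficient. At every fixed $k>m+2$, the error probability is asymptotic to a positive constant times $n^{-1/2}$. Over a class of skewed noise laws with exponential tails, the rule is valid at all orders from $m+2$ to $\bar k_n$ if and only if $\bar k_n=o(\log n)$. A single comparison therefore handles any number of confounders, with no rank estimate and no threshold. We also obtain a scale-invariant test for an edge with exact asymptotic level and the optimal detection rate.

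## 1 Introduction

In linear models with non-Gaussian noise, the direction of an edge remains identifiable when its endpoints share hidden causes [2, 3]. Early algorithms used overcomplete independent component analysis. More recent ones solve algebraic equations in higher-order cumulants, for example for a pair with one confounder [4].

For $m$ confounders, the available criteria are rank conditions. Schkoda, Robeva and Drton [5] find $m$ and the direction by testing a sequence of cumulant matrices for rank deficiency, and Cai and Hara [6] build on this step. Nath and Yuan [7] relate cumulant matrices to Prony's method and develop inference for one or two latent slopes. These analyses work at the correct rank, or test for it.

Chen et al. [1] propose a different final step, which takes the variable with the smaller absolute cumulant determinant to be the cause. Their Theorem 4.7 justifies this for matrices of order $k=m+2$, and their Corollary 4.8 asserts it for every $k>m+2$. The corollary is false as stated, because both determinants vanish. Yet their simulations with too large an order have accuracy above $0.8$. This raises a question: **why can one compare two estimates of zero, and how large may the order be?**

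The answer is that the two estimates approach zero at different speeds. Our contributions are: 1) the exact order and the limit law of their ratio for every $k\ge m+2$; 2) the exact asymptotics of the error probability; 3) a finite-sample bound for growing $k$, with the sharp range $o(\log n)$; 4) a calibrated test for an edge that needs only an upper bound on $m$.

Several ideas come from other areas. Spurious roots of overfitted Padé approximants were studied by Froissart [8] and by Gilewicz and Pindor [9], and Prony roots escaping to infinity by Batenkov and Yomdin [10]. Ratios of Gaussian polynomials are familiar limits at singular hypotheses [11]. Our singular value bound adapts Wegner's averaging argument [12]. Comparing a statistic across sample sizes is borrowed from subsampling [13].

## 2 Preliminaries

### 2.1 The Latent-Variable Linear Model

We observe $n$ independent copies of
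$$
X=\sum_{i=1}^m\alpha_iL_i+E_x,\qquad Y=\gamma X+\sum_{i=1}^m\lambda_iL_i+E_y, \tag{1}
$$
where the sources $L_1,\dots,L_m,E_x,E_y$ are independent and $\alpha_i,\lambda_i\ne0$. As in [1], the total effects $\beta_i=\gamma\alpha_i+\lambda_i$ are nonzero. We call $\gamma$ *admissible* when this holds. The value $\gamma=0$, meaning no edge, is admissible.

Throughout, $\Gamma$ is a compact set of admissible values. When $\gamma$ varies, the other ingredients of (1) are fixed. The case $Y\to X$ follows by exchanging the variables.

### 2.2 Cumulant Matrices

Fix $k\ge2$ and put $d=2k-1$. Let $c_j=\mathcal C_{d-j,j}(X,Y)$ be the joint cumulant of $d-j$ copies of $X$ and $j$ copies of $Y$. Define the *slopes* $t_0=\gamma$ and $t_i=\beta_i/\alpha_i$, so that $t_i\notin\{0,\gamma\}$ for $i\ge1$. Multilinearity gives
$$
c_j=\sum_{i=0}^m w_it_i^{\,j}+w_\infty\mathbf 1\{j=d\}, \tag{2}
$$
with weights $w_0=\mathcal C_d(E_x)$, $w_i=\alpha_i^d\,\mathcal C_d(L_i)$ and $w_\infty=\mathcal C_d(E_y)$.

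For $z\in\mathbb R^{d+1}$, let
$$
H_0(z)=(z_{i+j})_{i,j=0}^{k-1},\qquad H_1(z)=(z_{i+j+1})_{i,j=0}^{k-1}.
$$
The matrix $CM^{(k)}_{(X,Y)}$ of [1] is $H_0(c)$. The matrix $CM^{(k)}_{(Y,X)}$ is $H_1(c)$ with its rows and columns reversed.

### 2.3 Assumptions on the Noise

**Assumption 1 (fixed order).** All sources have finite moments of order $3d$. The noises $E_x,E_y$ have densities and nonzero cumulants of order $d$.

**Assumption 2 (growing order).** All sources have a finite moment generating function near $0$, and $E_x,E_y$ have densities. There are $\theta,b>0$ such that, for $E\in\{E_x,E_y\}$:

- (a) $|\mathcal C_d(E)|\ge\theta^d\,d!$ for every odd $d\ge3$;
- (b) on some half-line, the density of $E$ is at least a positive multiple of $e^{-b|x|}$.

Assumption 2 implies Assumption 1 for all $k$. It holds for gamma noise, and Section 5 gives further examples. Neither assumption requires the confounders to be non-Gaussian.

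## 3 Intuition: Sampling Error Reveals the Rank

Take $m=0$, $\gamma\ne0$ and $k=3$. Then $H_0(c)$ has rank one and $H_1(c)$ has rank two. Sampling moves each zero eigenvalue by about $n^{-1/2}$. The sample determinants should therefore have sizes $n^{-1}$ and $n^{-1/2}$, and their ratio should record the difference of the ranks.

Prony's method shows what can go wrong. The ratio is the reciprocal of the absolute product of the $k$ slopes fitted to the sample cumulants. Generically, $m+1$ fitted slopes are close to $t_0,\dots,t_m$. One has size $\sqrt n$ and represents $E_y$, whose slope is infinite. The remaining $k-m-2$ are spurious.

The large slope can be outweighed in two ways. One spurious slope may fall within about $n^{-1/2}$ of zero, which suggests an error probability of order $n^{-1/2}$. Alternatively, many moderately small slopes may multiply to $n^{-1/2}$, which requires $k$ of order $\log n$. The next section makes both predictions precise.

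## 4 Proposed Method

We first define the statistic, then treat fixed and growing orders, and finally give a test. The remaining proofs are in the Appendix.

### 4.1 Determinant Ratio

**Definition 4.1.** Let $\hat c$ be the vector $c$ computed from the empirical distribution, and put
$$
\hat R_k=\frac{|\det H_0(\hat c)|}{|\det H_1(\hat c)|},\qquad 0/0:=1.
$$
The *determinant rule* infers $X\to Y$ if $\hat R_k<1$ and $Y\to X$ if $\hat R_k>1$.

Exchanging $X$ and $Y$ inverts $\hat R_k$. Moreover,
$$
(X,Y)\mapsto(a_1X,a_2Y)\quad\text{multiplies }\hat R_k\text{ by }|a_1/a_2|^k. \tag{3}
$$

**Proposition 4.2.** *If $k>m+2$, then $\det H_0(c)=\det H_1(c)=0$.*

Indeed, (2) bounds the two ranks by $m+1$ and $m+2$. This contradicts Corollary 4.8 of [1], so a justification of the rule at these orders has to come from the sampling error.

### 4.2 Causal Discovery at a Fixed Order

Merge equal slopes in (2) and discard those of total weight zero. Let $P(t)$ be the monic polynomial whose roots are the $r$ remaining slopes, and put $s=k-1-r$. Then $P(\gamma)=0$ under Assumption 1. Also $s\ge k-m-2$, with equality in the generic case.

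**Theorem 4.3.** *Let $k\ge m+2$ and let Assumption 1 hold. As $n\to\infty$:*

1) *Uniformly in $\gamma\in\Gamma$,*
$$\log\hat R_k=-\log(1+\sqrt n\,|\gamma|)+O_{\mathbb P}(1).$$

2) *If $\gamma\neq0$, there is a nondegenerate centered Gaussian vector $(g_0,\dots,g_{2s})$ such that*
$$
\sqrt n\,\hat R_k\ \Rightarrow\ \frac1{|w_\infty P(0)|}\cdot\frac{|\det(g_{i+j})_{i,j=0}^{s}|}{|\det(g_{i+j+1})_{i,j=0}^{s-1}|},
$$
*where an empty determinant equals $1$.*

3) *If $\gamma=0$, then $\hat R_k$ converges in distribution to an atomless law on $(0,\infty)$.*

Thus the rule is consistent at every fixed $k\ge m+2$, and the size of the ratio is the same, up to constants, as at the correct order. The cost of overspecification appears in the error probability.

**Theorem 4.4.** *Let $k>m+2$ and $\gamma\ne0$, and let Assumption 1 hold. There is a constant $0<K<\infty$, given by (8) below, such that*
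$$
\mathbb P(\hat R_k\ge1)=\frac{K+o(1)}{\sqrt n}.
$$

For $s=1$ the constant is
$$
K=\frac{2f_{g_1}(0)\,\mathbb E\big[\,|g_0g_2|\ \big|\ g_1=0\big]}{|w_\infty P(0)|},
$$
where $f_{g_1}$ is the density of $g_1$.

The generic correct order, $s=0$, behaves differently. There $\det H_1(c)\ne0=\det H_0(c)$, so an error requires a sample moment to deviate by a fixed amount. If all moments are finite, this has probability $O(n^{-p})$ for every $p$. One superfluous row and column lowers the exponent to $1/2$, and further ones leave it there.

### 4.3 Causal Discovery at a Growing Order

If no bound on $m$ is known, $k$ must grow with $n$. Estimating the two determinants separately would lose factors of size $e^{O(k^2)}$. The next theorem loses only $e^{O(k)}$.

**Theorem 4.5.** *Under Assumption 2 there are constants $A,C>1$ such that, for all $n\ge1$, $k\ge m+2$, $\gamma\in\Gamma$ and $u>0$,*
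$$
\mathbb P\Big(\big|\log\hat R_k+\log(1+\sqrt n\,|\gamma|)\big|>u\Big)\le A\,C^k\big(e^{-u/4}+n^{-1/9}\big).
$$

This determines the range of valid orders.

**Theorem 4.6.** *Let $(\bar k_n)$ be a sequence of positive integers, and consider models satisfying Assumption 2.*

1) *If $\bar k_n=o(\log n)$, then in every such model*
$$
\max_{m+2\le k\le\bar k_n}\left|\frac{\log\hat R_k}{\log n}+\frac12\mathbf 1\{\gamma\ne0\}\right|\to0\quad\text{in probability}.
$$

2) *Otherwise, for every $m$ there is a model with $X\to Y$ in which $\mathbb P(\hat R_{k_n}>1)\to1$ along a subsequence, for some orders $m+2\le k_n\le\bar k_n$. The failure persists when both variables are standardized.*

3) *For every $2\le k\le m+1$, there is a model with $m$ confounders and $X\to Y$ in which $\mathbb P(\hat R_k>1)\to1$.*

For example, the single comparison at $k=2+\lceil\sqrt{\log n}\rceil$ is consistent whatever the value of $m$. At this order, $\log\hat R_k/\log n$ tends to $-\frac12$, $0$ or $\frac12$ according as $X\to Y$, there is no edge, or $Y\to X$.

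Part 2 shows that at logarithmic orders the units of measurement can decide the answer. Related effects of scale on causal discovery are discussed in [14].

The lower bound on the tails can be dropped if the error is averaged over the causal coefficient.

**Proposition 4.7.** *Let Assumption 2 hold without condition (b), and let $I$ be a bounded interval. There is $C$ such that, for $k\ge m+2$ and $n\ge3k^2$,*
$$
\int_I\mathbb P_\gamma(\hat R_k\ge1)\,d\gamma\le C\,n^{-1/(2k)}.
$$

This bound also tends to zero when $k=o(\log n)$.

### 4.4 Learning Algorithm

Algorithm 1 of [1] reports no edge when the two absolute determinants differ by less than a fixed tolerance. At any fixed $k>m+2$, Proposition 4.2 shows that this happens with probability tending to one, even when an edge is present. Theorem 4.3 suggests asking instead whether the ratio changes with the sample size.

> **Algorithm 1.** *Input:* the data, an order $k$, and an integer $J\ge2$.
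>
> 1. Form one block of $\lfloor n/2\rfloor$ observations and $J$ blocks of $\lfloor\sqrt n\rfloor$ observations, all disjoint.
> 2. Compute the ratio $R^{(0)}$ on the large block and $R^{(1)},\dots,R^{(J)}$ on the small blocks.
> 3. If $R^{(0)}<\min_{j\ge1}R^{(j)}$, output $X\to Y$.
> 4. If $R^{(0)}>\max_{j\ge1}R^{(j)}$, output $Y\to X$.
> 5. Otherwise, report that no edge is detected.

By (3), the output does not depend on the units of $X$ and $Y$.

**Theorem 4.8.** *Fix $J$ and $k\ge m+2$, and let Assumption 1 hold.*

1) *If $\gamma=0$, each arrow is output with probability tending to $1/(J+1)$.*

2) *If $\gamma_n\in\Gamma$ and $\sqrt n\,|\gamma_n|\to\infty$, the output is $X\to Y$ with probability tending to one.*

Taking $J=39$ gives asymptotic level $5\%$ for every $m\le k-2$. The detection rate cannot be improved when $E_y$ has finite Fisher information. In that case, alternatives $\gamma_n=O(n^{-1/2})$ and the null are mutually contiguous even if the confounders are observed, as in ordinary linear regression.

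## 5 Relation to the Reported Experiments

We report no new simulations, but Assumption 2 covers noise laws used in [1]. Let $E=\log|W|$. If $W$ is exponential or centered Laplace, then $|\mathcal C_d(E)|=(d-1)!\,\zeta(d)$. If $W$ is centered normal, then $|\mathcal C_d(E)|=(d-1)!\sum_{j\ge0}(2j+1)^{-d}$. In each case the density of $E$ is at least a multiple of $e^{x}$ for $x\le0$.

Figure 3 of [1] shows that assuming too many confounders gives good accuracy, though lower than assuming the correct number. Theorems 4.3 and 4.4 predict both features for large samples. Our constants are not sharp enough to predict the reported accuracies numerically.

## 6 Conclusion

Above the correct order, both cumulant determinants vanish, but their sample versions still reveal the causal direction. Overspecification preserves the $n^{-1/2}$ detection rate, raises the error probability to order $n^{-1/2}$, and is safe precisely over ranges of length $o(\log n)$. Two questions remain open. We have not shown that every individual sequence of orders beyond this range fails in some model. For light-tailed noise at growing orders, we have proved consistency only on average over $\gamma$.

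## Appendix: Proofs

Write $\varepsilon=n^{-1/2}$, and let $|\cdot|$ denote the Euclidean norm of a vector. Let $\sigma_j(z)$ be the least singular value of $H_j(z)$. It is $k$-Lipschitz with respect to $|\cdot|_\infty$.

For a polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Define a linear functional on polynomials of degree at most $d$ by $\ell_z(t^j)=z_j$. Then $|\ell_z(p)|\le|z|_\infty\|p\|$, and $H_j(z)$ is the matrix of the form $(p_1,p_2)\mapsto\ell_z(t^jp_1p_2)$ on polynomials of degree less than $k$. Equation (2) reads
$$
\ell_c(p)=\sum_{i=0}^m w_ip(t_i)+w_\infty[t^d]p .
$$

### A.1 Deterministic Bounds on the Ratio

**Lemma A.1.** *Let $k\ge m+2$, $\gamma\in\Gamma$ and $w_0w_\infty\ne0$. For $z\in\mathbb R^{d+1}$ put $\eta=|z-c|_\infty$, $\sigma_j=\sigma_j(z)$ and $R=|\det H_0(z)/\det H_1(z)|$. There is $A_0\ge1$, depending only on $\Gamma$ and the numbers $\lambda_i/\alpha_i$, such that*
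$$
\begin{aligned}
\text{(a)}\quad& R\le A_0\frac{\eta}{|w_\infty|}\Big(1+\frac{k|z|_\infty}{\sigma_1}\Big)&&\text{if }\sigma_1>0,\\
\text{(b)}\quad& |\gamma|R\le A_0\frac{\eta}{|w_\infty|}\Big(1+\frac{k\eta}{\sigma_1}\Big)&&\text{if }\sigma_1>0,\\
\text{(c)}\quad& \frac1R\le\Big(|\gamma|+A_0\frac{\eta}{|w_0|}\Big)\Big(1+\frac{k|z|_\infty}{\sigma_0}\Big)&&\text{if }\sigma_0>0.
\end{aligned}
$$

*Proof.* Let $q_j$ be $(-1)^j$ times the minor obtained by deleting column $j$ from the $k\times(k+1)$ matrix $(z_{i+j})$, and put $q(t)=\sum_{j=0}^kq_jt^j$. Then $R=|q_k/q_0|$, and Laplace expansion gives
$$
\ell_z(qp)=0\qquad(\deg p<k). \tag{4}
$$
Hence $|\ell_c(qp)|\le\eta\|q\|\|p\|$ for such $p$. In this proof, $A$ denotes constants with the same dependence as $A_0$.

Choosing $p=t^{k-m-2}\prod_{i=0}^m(t-t_i)$ gives
$$
|w_\infty q_k|\le A\eta\|q\|. \tag{5}
$$
Choosing $p=\prod_{i=1}^m(t-t_i)$, for which $|p(\gamma)|=\prod|\lambda_i/\alpha_i|$, gives $|w_0q(\gamma)|\le A\eta\|q\|$. For $|\gamma|\le1$ we have $|q_0-q(\gamma)|\le|\gamma|\|q\|$, so
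$$
|q_0|\le\big(|\gamma|+A\eta/|w_0|\big)\|q\|. \tag{6}
$$
For $|\gamma|>1$, (6) is trivial.

Equation (4) can be written as $H_1(z)(q_1,\dots,q_k)^\top=-q_0(z_0,\dots,z_{k-1})^\top$. Thus $\|q\|\le|q_0|(1+k|z|_\infty/\sigma_1)$, and (5) gives (a). Isolating the last column instead gives $\|q\|\le|q_k|(1+k|z|_\infty/\sigma_0)$, and (6) gives (c).

For (b), assume $\gamma\ne0$ and put $a(t)=\prod_{i=0}^m(1-t/t_i)$. Then $\|a\|\le A/|\gamma|$. Also $\ell_c(ap)=0$ for $\deg p<k$, since $ap$ vanishes at all slopes and has degree less than $d$. Write $q=q_0a+tv$ with $\deg v<k$. By (4),
$$
\ell_z(tvp)=-q_0\,\ell_{z-c}(ap)\qquad(\deg p<k).
$$
This is a linear system for $v$ with matrix $H_1(z)$, so $\|v\|\le k|q_0|\eta\|a\|/\sigma_1$. Therefore $\|q\|\le|q_0|\|a\|(1+k\eta/\sigma_1)$, and (5) gives (b). ∎

**Corollary A.2.** *Suppose that, for some $S>0$ and $\Lambda\ge1$,*
$$
\eta\le\Lambda S\varepsilon,\qquad \sigma_0,\sigma_1\ge S\varepsilon/\Lambda,\qquad |c|_\infty\le\Lambda S,\qquad |w_0|,|w_\infty|\ge S/\Lambda .
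$$
*Then $|\log R+\log(1+|\gamma|/\varepsilon)|\le\log(5A_0k\Lambda^4)$.*

*Proof.* We have $|z|_\infty\le2\Lambda S$. The three parts of the lemma give $R\le3A_0k\Lambda^4$, $|\gamma|R/\varepsilon\le2A_0k\Lambda^4$ and $1/R\le3A_0k\Lambda^4(1+|\gamma|/\varepsilon)$. ∎

### A.2 Small Singular Values

Let $h=(1,\frac12,\dots,\frac1{d+1})$, so that $\ell_h(p)=\int_0^1p$.

**Lemma A.3.** *There is an absolute constant $C_1$ such that, for all $z$, all $\delta>0$ and $j\in\{0,1\}$,*
$$
\operatorname{Leb}\{\tau\in\mathbb R:\sigma_j(z+\tau h)\le\delta\}\le2kC_1^k\delta .
$$
*If $G$ is Gaussian with covariance at least $\nu^2I$, then $\mathbb P(\sigma_j(z+G)\le\delta)\le2kC_1^k\delta/\nu$.*

*Proof.* Both forms $\ell_h(p^2)$ and $\ell_h(tp^2)$ are at least $\frac12\int_{1/2}^1p^2$. By their three-term recurrence, the orthonormal Legendre polynomials of $[\frac12,1]$ of degree less than $k$ have norm $\|\cdot\|$ at most $e^{O(k)}$. Expanding $p$ in this basis shows that $H_j(h)\succeq C_1^{-k}I$.

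Each ordered eigenvalue of $H_j(z+\tau h)$ therefore increases in $\tau$ at rate at least $C_1^{-k}$. It lies in $[-\delta,\delta]$ on an interval of length at most $2C_1^k\delta$. This proves the first claim.

For the second, write $G=G'+\tau h$ in distribution, where $\tau\sim\mathcal N(0,\nu^2/|h|^2)$ is independent of $G'$. Since $|h|^2<2\pi$, the density of $\tau$ is at most $1/\nu$. Now condition on $G'$. ∎

### A.3 Proof of Theorem 4.3

A cumulant of order $d$ is the corresponding moment plus a polynomial in lower moments. By the delta method, $\sqrt n(\hat c-c)\Rightarrow G$, where $G$ is centered Gaussian with the covariance of a vector of polynomials
$$
\psi_j(X,Y)=X^{d-j}Y^j+\text{terms of lower degree}.
$$
Since $(X,Y)$ has a density, $G$ is nondegenerate.

*Part 1.* By compactness, it suffices to consider sequences $\gamma_n\to\gamma$. Changing $\gamma$ shears the data. This transforms $c$ and $\hat c$ by the same invertible matrix, which is continuous in $\gamma$. The convergence to $G$ thus holds along $\gamma_n$, and by Skorokhod's theorem we may take it to be almost sure.

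Lemma A.3 with $z=\sqrt n\,c$ and the Lipschitz property give
$$
\limsup_n\mathbb P\big(\sqrt n\,\sigma_j(\hat c)\le\delta\big)=O(\delta).
$$
For large $\Lambda$, the hypotheses of Corollary A.2 with $S=1$ therefore hold with limiting probability arbitrarily close to one.

*Part 2.* For $N\in\mathbb R^{d+1}$ put $g_j=\ell_N(t^jP^2)$, $0\le j\le2s$. The linear map $N\mapsto g$ is onto. Use the basis
$$
1,t,\dots,t^{r-1},\ P,tP,\dots,t^sP,
$$
whose change-of-basis matrix has determinant one. In this basis,
$$
H_0(c)=\operatorname{diag}(V_0,0_{s+1}),\qquad H_1(c)=\operatorname{diag}(V_1,0_s,w_\infty),
$$
with $r\times r$ blocks $V_0,V_1$. Their Vandermonde factorizations give $|\det V_1|=|P(0)\det V_0|\ne0$.

In $H_j(c+\varepsilon N)$, divide by $\varepsilon$ the rows that vanish at $\varepsilon=0$. We obtain
$$
\det H_0(c+\varepsilon N)=\varepsilon^{s+1}F(\varepsilon,N),\qquad
\det H_1(c+\varepsilon N)=\varepsilon^{s}D(\varepsilon,N), \tag{7}
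$$
where $F$ and $D$ are polynomials with
$$
F(0,N)=\det V_0\,\det(g_{i+j})_{i,j=0}^s,\qquad
D(0,N)=w_\infty\det V_1\,\det(g_{i+j+1})_{i,j=0}^{s-1}.
$$
Both are almost surely nonzero at $N=G$, so the continuous mapping theorem applies.

*Part 3.* Now $P=t\tilde P$. Put $\tilde g_j=\ell_N(t^j\tilde P^2)$. The expansion of $\det H_0$ is unchanged, with $g_j=\tilde g_{j+2}$. For $H_1$, use the basis $1,\dots,t^{r-2},\tilde P,\dots,t^{s+1}\tilde P$. Then $H_1(c)=\operatorname{diag}(\tilde V_1,0_{s+1},w_\infty)$ with $\tilde V_1$ invertible.

The same argument shows that $\hat R_k$ converges to a positive multiple of
$$
\big|\det(\tilde g_{i+j+2})_{i,j=0}^s\big/\det(\tilde g_{i+j+1})_{i,j=0}^s\big|
$$
at $N=G$. The two polynomials are nonzero and not proportional, since only the first involves $\tilde g_{2s+2}$. Hence the limit lies in $(0,\infty)$ and has no atoms. ∎

### A.4 Proof of Theorem 4.4

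Here $s\ge1$, and constants may depend on $k$ and on the model.

*Step 1: Gaussian moments.* Let $\phi(x,y)$ list the monomials of degrees $1$ to $d$. There are $n_0<3k^2$ of them. No nontrivial combination of them has zero gradient, so the differential of
$$
(z_1,\dots,z_{n_0})\mapsto\sum_i\phi(z_i),\qquad z_i\in\mathbb R^2,
$$
is onto at some point. As the map is polynomial, its differential is onto almost everywhere. Consequently, the vector of sample moments has a density for $n\ge n_0$.

We use the following form of [15, Theorem 19.5]. Let $U_n$ be the centered, $\sqrt n$-scaled mean of i.i.d. vectors with nonsingular covariance and finite third moments. Suppose some convolution power of their law has an absolutely continuous component. Then, uniformly over Borel sets $B$,
$$
\mathbb P(U_n\in B)=\mathbb E\big[(1+\varepsilon p_3(U))\mathbf 1_B(U)\big]+o(\varepsilon),
$$
where $U$ is the Gaussian limit and $p_3$ is a fixed polynomial.

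If $\mathbb P(U\in B_n)\to0$, it follows that $\mathbb P(U_n\in B_n)=\mathbb P(U\in B_n)+o(\varepsilon)$. It therefore suffices to prove the theorem with the sample moments replaced by $\mathbb E\phi+\varepsilon U$.

After this replacement, put $N=(\hat c-c)/\varepsilon$. Condition on the coordinates of $U$ of degree less than $d$. Then $N$ is Gaussian with a fixed nonsingular covariance, and its mean is a polynomial in $\varepsilon$ and those coordinates. So the unconditional density $f_\varepsilon(N)$ is jointly continuous for $0\le\varepsilon\le1$, and $f_0$ is the density of $G$. Splitting according to whether the conditional mean has norm above $|N|/2$ gives
$$
f_\varepsilon(N)\le A_p(1+|N|)^{-p}\qquad\text{for every }p.
$$
By (7), we must integrate $f_\varepsilon$ over $\mathcal E=\{|D(\varepsilon,N)|\le\varepsilon|F(\varepsilon,N)|\}$.

*Step 2: domination.* The region $|N|>\varepsilon^{-1/2}$ contributes $o(\varepsilon)$, and we remove it from $\mathcal E$. On the remainder, Lemma A.1(b) shows that, for small $\varepsilon$,
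$$
\sigma_1(c+\varepsilon N)\le A\varepsilon^2|N|^2 .
$$
Write $N=y+\tau h$ with $y\perp h$. For each integer $l$, Lemma A.3 gives
$$
\operatorname{Leb}\{\tau\in[l,l+1]:y+\tau h\in\mathcal E\}\le A\varepsilon(1+|y|+|l|)^2 .
$$
The integral of $f_\varepsilon/\varepsilon$ over this set is at most $A_p'(1+|y|+|l|)^{2-p}$. For large $p$, this is summable in $l$ and integrable in $y$.

*Step 3: the limit.* Put $T_N=(\ell_N(t^{i+j+1}P^2))_{i,j=0}^{s-1}$. Then $D(0,y+\tau h)$ is a nonzero constant times $\det(T_y+\tau T_h)$. Since $T_h$ is positive definite, this polynomial has $s$ real roots $\tau_1(y),\dots,\tau_s(y)$. The multiplicity of a root equals the corank of the matrix there.

The roots are simple for almost every $y$. To see this, take $N_j=1/(j+2)$. The roots of $\det(T_N+\tau T_h)$ are then the negatives of the zeros of the degree-$s$ orthogonal polynomial for the weight $tP^2$ on $[0,1]$. These zeros are simple, so the discriminant is a nonzero polynomial in $y$.

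Fix such a $y$. On bounded intervals of $\tau$, we have $D(\varepsilon,\cdot)\to D(0,\cdot)$ in $C^1$. The section of $\mathcal E$ thus concentrates at the roots, and its part near each root has length $2\varepsilon|F|/|\partial_\tau D|+o(\varepsilon)$. By Step 2 and dominated convergence, $\varepsilon^{-1}\int_{\mathcal E}f_\varepsilon$ tends to the finite number
$$
K=2|h|\int_{h^\perp}\sum_{j=1}^s\left.\frac{|F(0,N)|\,f_0(N)}{|h\cdot\nabla_N D(0,N)|}\right|_{N=y+\tau_j(y)h}dy . \tag{8}
$$

*Step 4: positivity.* Choose $N$ so that $g_0,\dots,g_{2s}$ are the moments of a normal law, translated so that its degree-$s$ orthogonal polynomial $Q_s$ vanishes at $0$. The matrix $(g_{i+j})$ is positive definite, so $F(0,N)\ne0$. The kernel of $T_N$ is spanned by $Q_s(t)/t$, so $N$ corresponds to a simple root. By the implicit function theorem, the integrand in (8) is positive on an open set. ∎

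### A.5 Proof of Theorem 4.5

Put $Z=(X,Y)$ and $M(\xi)=\mathbb Ee^{\xi\cdot Z}$. Choose $0<\rho\le1$ such that, uniformly on $\Gamma$, the expectation $\mathbb Ee^{4\rho|Z|_1}$ is bounded and $|M|$ is bounded away from zero on the complex polydisc $\mathbb D=\{|\xi_1|,|\xi_2|\le\rho\}$.

Constants $A$ may depend on the model and on $\Gamma$. Constants $C$ depend only on $\rho,\theta,b,\Gamma$, a fact used in A.6. Neither depends on $n$ or $k$. We may assume $n\ge8$.

*Step 1: linearization.* Let $\hat M$ be the empirical version of $M$, and put $\Delta=\sup_{\mathbb D}|\hat M/M-1|$. Cauchy's formula bounds $\sup_{\mathbb D}|\hat M-M|$ by four times the mean of $|\hat M-M|$ over the torus of radius $2\rho$. Hence
$$
\mathbb E\Delta^2\le A/n. \tag{9}
$$
Since $c_j=(d-j)!\,j!\,[\xi_1^{d-j}\xi_2^j]\log M$, Cauchy's estimates give $|c|_\infty\le AC^kd!$. Define
$$
\psi_j(z)=(d-j)!\,j!\,[\xi_1^{d-j}\xi_2^j]\,\frac{e^{\xi\cdot z}}{M(\xi)} .
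$$
This is a polynomial with leading part $x^{d-j}y^j$. It satisfies $\mathbb E\psi_j(Z)=0$ and $|\psi_j(z)|\le A\,d!\,\rho^{-d}e^{\rho|z|_1}$.

For $|x|\le\frac12$ we have $|\log(1+x)-x|\le|x|^2$. So, on the event $\Delta\le\frac12$,
$$
|\hat c-c|_\infty\le2\,d!\,\rho^{-d}\Delta,\qquad
\Big|\hat c-c-\frac1n\sum_{i=1}^n\psi(Z_i)\Big|_\infty\le d!\,\rho^{-d}\Delta^2. \tag{10}
$$

*Step 2: the covariance.* Fix $v\in\mathbb R^{d+1}$ and condition on the confounders. Then $v\cdot\psi(Z)$ is a polynomial in $(E_x,E_y)$ with leading part
$$
\sum_jv_jx^{d-j}(\gamma x+y)^j=\sum_jv_j'x^{d-j}y^j,\qquad |v'|\ge C^{-k}|v|.
$$
Translate and reflect the two variables so that the half-lines in Assumption 2(b) become $[0,\infty)$. This changes only the signs of the $v_j'$. If $Q$ is the resulting polynomial, the conditional second moment is at least
$$
A^{-1}\int_0^\infty\!\!\int_0^\infty Q^2e^{-b(x+y)}\,dx\,dy .
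$$
Expand $Q$ in products of monic Laguerre polynomials for the weight $e^{-bx}$. The one of degree $j$ has squared norm $(j!)^2b^{-2j-1}$, and the product of degrees $(d-j,j)$ has coefficient $\pm v'_j$. Since $(d-j)!\,j!\ge2^{-d}d!$, we get
$$
\operatorname{Cov}\big(\psi(Z)/d!\big)\succeq(AC^k)^{-2}I. \tag{11}
$$

*Step 3: coupling.* Yurinskii's coupling [16, Chapter 10, Theorem 10] states the following. Let $W$ be a sum of independent centered vectors in $\mathbb R^p$ whose third absolute moments sum to $\beta$. For each $\delta>0$ there is a centered Gaussian vector $G$, with the covariance of $W$, such that
$$
\mathbb P(|W-G|>3\delta)\le C_0B\big(1+|\log B|/p\big),\qquad B=\beta p\,\delta^{-3},
$$
where $C_0$ is absolute.

Apply this to $W=\varepsilon\sum_i\psi(Z_i)/d!$ with $\delta=n^{-1/8}$, so that $B\le AC^kn^{-1/8}$. By (9), $\mathbb P(\Delta>n^{-1/3})\le An^{-1/3}$. Together with (10), this gives
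$$
\big|\sqrt n(\hat c-c)/d!-G\big|_\infty\le AC^kn^{-1/8}
$$
outside an event of probability $AC^kn^{-1/9}$.

*Step 4: conclusion.* Let $\Lambda\ge1$. Apply Lemma A.3 with $z=\sqrt n\,c/d!$, using (11) and Step 3. We obtain
$$
\mathbb P\big(\sigma_j(\hat c)<d!\,\varepsilon/\Lambda\big)\le AC^k(\Lambda^{-1}+n^{-1/9}).
$$
By (9) and (10), the same bound holds for $\mathbb P(|\hat c-c|_\infty>\Lambda\,d!\,\varepsilon)$. The other hypotheses of Corollary A.2, with $S=d!$, hold once $\Lambda\ge AC^k$, by Step 1 and Assumption 2(a). Hence
$$
\mathbb P\Big(\big|\log\hat R_k+\log(1+\sqrt n|\gamma|)\big|>\log(5A_0k\Lambda^4)\Big)\le AC^k(\Lambda^{-1}+n^{-1/9}).
$$
For $0<\Lambda<AC^k$ this inequality is trivial. Take $\Lambda=(e^u/(5A_0k))^{1/4}$ and enlarge the constants. ∎

### A.6 Proof of Theorem 4.6

*Part 1.* For any $\delta>0$, apply Theorem 4.5 with $u=\delta\log n$ and sum over $k\le\bar k_n$. The sum is at most $n^{o(1)}(n^{-\delta/4}+n^{-1/9})$, which tends to zero.

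*Part 2.* Start with any model with $m$ confounders and $\gamma\neq0$ that satisfies Assumption 2. Let $C$ be its constant in Theorem 4.5, with $\Gamma=\{\gamma\}$. Choose $a>0$ so small that $a\log C\le\frac1{10}$ and $\bar k_n\ge a\log n$ infinitely often. Put $k_n=\lfloor a\log n\rfloor$.

Add to $E_y$ an independent centered Gaussian variable whose variance is so large that $\operatorname{sd}(Y)/\operatorname{sd}(X)>e^{3/a}$. This multiplies $M$ by an entire function without zeros. It preserves exponential integrability, the cumulants of order at least three, and condition (b) with the same $b$. Thus $\rho,\theta,b$ can be kept, and so can $C$.

Theorem 4.5 with $u=\log n$ now has right-hand side at most $An^{1/10}(n^{-1/4}+n^{-1/9})$. Therefore
$$
\mathbb P\big(\log\hat R_{k_n}\ge-2\log n\big)\to1 .
$$
Replace $Y$ by $e^{-3/a}Y$, which gives another model satisfying Assumption 2. By (3), this adds $3k_n/a=3\log n-O(1)$ to $\log\hat R_{k_n}$. Hence $\mathbb P(\hat R_{k_n}>1)\to1$ in the new model.

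The standardized ratio is unaffected by this last rescaling. Before the rescaling it equals $\hat R_{k_n}\big(\widehat{\operatorname{sd}}(Y)/\widehat{\operatorname{sd}}(X)\big)^{k_n}$. By the choice of the added variance, it too exceeds $1$ with probability tending to one.

*Part 3.* Take exponential sources, $\alpha_i=1$, and distinct positive slopes. All weights are positive and there are $m+1\ge k$ slopes. So $H_0(c)$ and $H_1(c)$ are positive definite, and $\hat R_k$ converges to a positive constant. By (3), rescaling $Y$ makes this constant larger than $1$. ∎

### A.7 Proof of Proposition 4.7

Generate the data for all $\gamma$ from the same sources. Let $q$ be the polynomial in Lemma A.1 for $z=\hat c$ at $\gamma=0$. By Step 1 of A.4, $\hat c$ has a density, so $q_k\ne0$ almost surely. Equation (4) then determines $q$ up to a scalar.

The shear $Y\mapsto Y+\gamma X$ replaces $\ell_{\hat c}(p)$ by $\ell_{\hat c}(p(\cdot+\gamma))$ and preserves $\det H_0$. It therefore replaces $q$ by $q(\cdot-\gamma)$. The set of coefficients at which the rule errs is thus
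$$
I'=\{\gamma\in I:|q(-\gamma)|\le|q_k|\}.
$$

Remez's inequality [17, Section 5.1] says that a real polynomial $p$ of degree at most $k$ satisfies $\sup_I|p|\le(4|I|/|I'|)^k\sup_{I'}|p|$. A Legendre expansion, as in Lemma A.3, gives $\|p\|\le C^k\sup_I|p|$. Hence $\|q\|\le(C/|I'|)^k|q_k|$.

Estimates (5), (9) and (10) do not use condition (b). On $\Delta\le\frac12$ they give $|q_k|\le C^k\Delta\|q\|$, where $C$ may now depend on the model. Therefore $|I'|\le C\Delta^{1/k}$. After enlarging $C$, this also holds when $\Delta>\frac12$. Take expectations and use Fubini's theorem, Jensen's inequality and (9). ∎

### A.8 Proof of Theorem 4.8

If $\gamma=0$, the $J+1$ ratios are independent. By Theorem 4.3(3), they converge to the same atomless law. So $R^{(0)}$ is the strict minimum, and likewise the strict maximum, with limiting probability $1/(J+1)$.

Now suppose $\sqrt n|\gamma_n|\to\infty$. For each $j\ge1$, Theorem 4.3(1) gives
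$$
\frac{R^{(0)}}{R^{(j)}}=O_{\mathbb P}\!\left(\frac{1+n^{1/4}|\gamma_n|}{1+n^{1/2}|\gamma_n|}\right)=o_{\mathbb P}(1).
$$
Hence $R^{(0)}$ is the strict minimum with probability tending to one. ∎
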